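# Recovering a Discontinuous Source in an Elliptic Equation from Random Sensors: Sharp Rates at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an inclusion $D$ from $m$ random interior samples of the solution of $-\Delta u+Vu=f_0+\rho\chi_D$ in dimension $d\ge2$, with or without its gradient, under bounded noise of level $\delta$. The potential $V$ is known, positive and merely bounded. The densities $f_0$ and $\rho>0$ are known, and $\partial D$ is uniformly of class $C^\alpha$ with $\alpha\ge2$. With high probability over the sensors, we determine the optimal worst-case Hausdorff error up to constant factors, for all large $m$ and all $\delta\in[0,1]$. With gradient data, the error is $\delta$ while the noise dominates. As the noise decreases it becomes $(m\log(1/\delta))^{-\alpha/d}$, and for exact data it is $m^{-\alpha/(d-1)}$. In the last two regimes the interface is resolved below the sensor spacing, and no fixed placement of the sensors gives a better order. The error there is also polynomially smaller than exact samples of the source itself allow. The main tool is an inequality that propagates smallness from finite random sets.

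**AMS subject classifications:** 35R30, 35B60, 65N21

**Key words:** Inverse source problem, random sensors, stability estimate, unique continuation, optimal recovery.

## 1. Introduction

Many sources jump across an unknown interface. An ore body in gravimetry is the classical example [14]. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary, and let $u_D$ solve

$$
-\Delta u+Vu=f_D:=f_0+\rho\chi_D\quad\text{in }\Omega,\qquad \partial_nu=g\quad\text{on }\partial\Omega. \tag{1.1}
$$

The following data are known:

- a measurable potential with $0<V_0\le V\le V_1$;
- a background $f_0\in L^\infty(\Omega)$ and a Lipschitz density $\rho\ge\rho_0>0$;
- a flux $g\in C^1(\partial\Omega)$.

The unknown is the inclusion $D^\dagger$. The sensors $X=\{x_i\}_{i=1}^m$ are drawn independently and uniformly from $\Omega$, and they record

$$
y_i=u_{D^\dagger}(x_i)+\xi_i,\qquad z_i=\nabla u_{D^\dagger}(x_i)+\zeta_i,\qquad |\xi_i|\le\delta,\quad|\zeta_i|_\infty\le\delta. \tag{1.2}
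$$

The noise is otherwise arbitrary. We write $k=1$ if both $y_i$ and $z_i$ are available, and $k=0$ if only $y_i$ is.

Duan, Jiao, Yang and Zhang [12] analyzed a physics-informed neural network method under this measurement model with $k=1$. For sources in $H^2(\Omega)$ they obtain an $L^2$ error of order $\delta^{1/2}$, up to logarithms, from more than $\delta^{-4}$ samples. They also test a non-smooth source outside their convergence theory. Their stability estimate needs $f\in H^1(\Omega)$, so it excludes jumps. Two questions arise for a discontinuous source:

1. How many sensors are needed to reach the accuracy that the noise permits?
2. If the sensors are fewer than that, does their spacing $m^{-1/d}$ limit the resolution?

For Sobolev classes, the gaps between the sensors do determine the optimal error [18]. Gaps also limit the recovery of an inclusion from samples of $\chi_D$ itself. There the rate for a $C^\alpha$ boundary is $m^{-\alpha/(\alpha+d-1)}$, up to a logarithm [17].

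Samples of a potential carry information from a distance, but extracting it is unstable. The classical stability estimates from exterior data are logarithmic [14]. Recovery from finitely many random measurements is known for finite-dimensional analytic models [1], and a numerical method for piecewise smooth sources appears in [10].

The closest results concern a single solution on a known domain. They include optimal recovery from point values [3] and stable least squares for Helmholtz solutions [6]. They also include noisy regression under an elliptic constraint, where the effective dimension drops to $d-1$ [11]. In one variable, the trade-off between precision and resolution for analytic functions goes back to [7, 22]. To our knowledge, the joint dependence on $m$ and $\delta$ has not been determined for an unknown interface.

### 1.1. Contributions

1. We prove a stability estimate from $m$ random sensors that holds uniformly over all pairs of admissible inclusions. We also prove a matching lower bound at every noise level $\delta\in[0,1]$. The two bounds differ only by a constant factor.
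2. We show that the resolution is not limited by the sensor spacing. In the intermediate regime it depends on the product $m\log(1/\delta)$, so doubling the number of correct digits is worth as much as doubling the number of sensors. It saturates at $m^{-1/(d-1)}$.
3. We prove a sampling inequality for solutions of $\Delta w=Vw$ with bounded $V\ge0$. No analyticity is assumed.
4. We obtain the same optimal error when the inclusion lies in the potential $V$ and the known source is bounded below by a positive constant.

### 1.2. Preliminaries and notations

The space $C^\alpha$ consists of functions whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$. Thus $\alpha=2$ means $C^{1,1}$.

**Definition 1.1** (Admissible inclusions). Fix $\alpha\ge2$ and $r_0,K>0$. The class $\mathcal D$ consists of the nonempty open sets $D\subset\Omega$ with $\operatorname{dist}(D,\partial\Omega)\ge r_0$ and the following property. Every point of $\partial D$ is the origin of orthonormal coordinates $(x',x_d)$ in which $D$ coincides with $\{x_d<\psi(x')\}$ inside the cylinder $\{|x'|<r_0,\ |x_d|<r_0\}$. Here $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|\psi\|_{C^\alpha}\le K$.

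No restriction is placed on the topology of $D$. We write $d_H$ for the Hausdorff distance and set $\|w\|_{X,k}=\max_i\max_{|\gamma|\le k}|\partial^\gamma w(x_i)|$.

**Definition 1.2** (Optimal error). For a given sensor set $X$, let

$$
e_k(X,\delta)=\inf_{\mathcal A}\ \sup_{D^\dagger\in\mathcal D}\ \sup_{\text{noise}}\ d_H\big(\mathcal A(\text{data}),\partial D^\dagger\big).
$$

The infimum runs over all maps from the data to nonempty compact sets. The worst case is taken after the sensors have been placed.

Two inclusions can produce the same data exactly when $\|u_D-u_{D'}\|_{X,k}\le2\delta$. Hence

$$
\tfrac12\Theta\le e_k(X,\delta)\le\Theta,\qquad \Theta=\sup\{d_H(\partial D,\partial D'):\ \|u_D-u_{D'}\|_{X,k}\le2\delta\}. \tag{1.3}
$$

The rate is expressed through the quantities

$$
\beta=\alpha+1-k,\qquad h=\Big(\frac{\log m}{m}\Big)^{1/d},\qquad N_*=\min\Big\{\log\Big(e+\frac{h^\beta}{\delta}\Big),\ m^{1/(d-1)}\Big\},
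$$

with $N_*=m^{1/(d-1)}$ when $\delta=0$. It is

$$
\mathcal R_k(m,\delta)=\delta^{\alpha/\beta}+(mN_*)^{-\alpha/d}+(h/N_*)^\alpha. \tag{1.4}
$$

Multiplying $\delta$ by a constant changes $\mathcal R_k$ by at most a constant factor.

The constants $c,C>0$ depend only on $\Omega,\alpha,r_0,K,V_0,V_1$ and $\rho$. We fix $p>d$ and a radius $\ell_0\le\min\{1,V_1^{-1/2},r_0/8\}$, which may be decreased later. The fundamental solution of $-\Delta$ is $\Gamma$, and $\operatorname{avg}_B$ is the mean over $B$.

Section 2 states the stability estimate and a reconstruction method. Section 3 presents the sampling inequality and the optimal rates. Section 4 contains the proofs, and Section 5 concludes. Standard results are collected in Appendix A.

## 2. Reconstruction Methods

**Theorem 2.1** (Stability Estimates from Random Sensors). *There is $m_0$ such that, for $m\ge m_0$, the following holds with probability at least $1-1/m$. For all $k\in\{0,1\}$, $\tau\ge0$ and $D,D'\in\mathcal D$ with $\|u_D-u_{D'}\|_{X,k}\le\tau$,*

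$$
d_H(\partial D,\partial D')+\|f_D-f_{D'}\|_{L^2(\Omega)}^2\le C\,\mathcal R_k(m,\tau).
$$

Any admissible inclusion that fits the data to within the noise level therefore attains this rate. The equation may also be imposed as a soft constraint, as in [12]. For $u\in W^{2,p}(\Omega)$ and $D\in\mathcal D$, define

$$
\begin{aligned}
L(u,D)={}&\max_i\big(|u(x_i)-y_i|+k|\nabla u(x_i)-z_i|_\infty\big)\\
&+\|-\Delta u+Vu-f_D\|_{L^p(\Omega)}+\|\partial_nu-g\|_{W^{1-1/p,p}(\partial\Omega)}.
\end{aligned}
$$

Lemma A.1 gives $\|u_D-u_{D^\dagger}\|_{X,k}\le\delta+CL(u,D)$, and Theorem 2.1 then yields the following.

**Corollary 2.1** (Physics-Informed Reconstruction). *On the event of Theorem 2.1, every $(u,D)\in W^{2,p}(\Omega)\times\mathcal D$ satisfies*

$$
d_H(\partial D,\partial D^\dagger)+\|f_D-f_{D^\dagger}\|_{L^2(\Omega)}^2\le C\,\mathcal R_k\big(m,\delta+L(u,D)\big).
$$

**Remark 2.1.** The true pair has loss at most $2\delta$, and tanh networks are dense in $W^{2,p}(\Omega)$ [21]. So for $\delta>0$ there are pairs with a network $u$ and loss at most $3\delta$. Every such pair attains the rate $\mathcal R_k(m,\delta)$. The only regularization is the constraint $D\in\mathcal D$.

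## 3. Convergence Analysis

### 3.1. Sampling inequality

For $N\ge1$ and a large constant $C_0$, put

$$
\ell_N=C_0\Big(\frac{N^{d-1}+\log m}{m}\Big)^{1/d}.
$$

A ball of this radius contains about $N^{d-1}+\log m$ sensors.

**Theorem 3.1** (Propagation of Smallness from Random Points). *Fix a measurable potential with $0\le V\le V_1$. If $C_0$ is large enough, the following holds with probability at least $1-m^{-2}$.*

*Let $N\ge1$ be an integer with $\ell_N\le\ell_0$, and let $B\subset\Omega$ be a ball of radius $\ell_N$. Let $\Delta w=Vw$ and $|w|\le M$ in $B$. If $0<t\le N$ and $|w|\le e^{-t}M$ on $X\cap B$, then*

$$
|w(x)|\le\frac{CM\ell_N}{t\operatorname{dist}(x,\partial B)},\qquad x\in B. \tag{3.1}
$$

**Remark 3.1.** For $t=N$, the inequality controls $w$ up to a distance of order $\ell_N/N$ from $\partial B$. When $N^{d-1}\ge\log m$, this distance is of order $(mN)^{-1/d}$. For large $N$ it is far below the sensor spacing.

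### 3.2. Convergence rates

The lower bounds need a class $\mathcal D$ that is not too small. In this subsection we assume $r_0\le r_*$ and $K\ge K_*$, where $r_*$ and $K_*$ depend only on $\Omega$ and $\alpha$.

**Theorem 3.2** (Optimal Error at Every Noise Level). *Let $m\ge m_0$.*

*(i) With probability at least $1-m^{-1/2}$, for all $\delta\in[0,1]$ and $k\in\{0,1\}$,*

$$
c\,\mathcal R_k(m,\delta)\le e_k(X,\delta)\le C\,\mathcal R_k(m,\delta).
$$

*(ii) For every set $X\subset\Omega$ of $m$ points, every $\delta\in[0,1]$ and $k\in\{0,1\}$,*

$$
e_k(X,\delta)\ge c\big(\delta^{\alpha/\beta}+(mN_*)^{-\alpha/d}\big).
$$

**Corollary 3.1** (Three Regimes). *Fix $\vartheta>\beta/d$. On the event of Theorem 3.2(i), the optimal error has the following order, with constants that may depend on $\vartheta$.*

| Regime | Noise level | Order of $e_k(X,\delta)$ |
|---|---|---|
| (a) | $h^\beta\le\delta\le1$ | $\delta$ if $k=1$, and $\delta^{\alpha/(\alpha+1)}$ if $k=0$ |
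| (b) | $\exp(-m^{1/(d-1)})\le\delta\le m^{-\vartheta}$ | $(m\log(1/\delta))^{-\alpha/d}$ |
| (c) | $0\le\delta\le\exp(-m^{1/(d-1)})$ | $m^{-\alpha/(d-1)}$ |

*In each regime, no fixed set of $m$ sensors gives a better order. In (b) and (c), and in (a) with $k=1$, the optimal squared $L^2(\Omega)$ error for the source has the same order.*

**Remark 3.2** (Number of Observations). By (1.4), the error is $O(\delta^{\alpha/\beta})$ exactly when $h=O(\delta^{1/\beta})$. So as $\delta\to0$, the necessary and sufficient number of random sensors is of order $\delta^{-d/\beta}\log(1/\delta)$. Gradient data improve the order of the error in regime (a), but not in (b) or (c).

**Remark 3.3** (Comparison with Direct Samples). A boundary bump of width $\eta$ and height $\eta^\alpha$ has volume of order $\eta^{\alpha+d-1}$. If this volume is $c/m$, averaging over translations shows that some translate of the bump misses every sensor. Exact samples of $f_{D^\dagger}$ therefore cannot give an error below $c\,m^{-\alpha/(\alpha+d-1)}$. Samples of the potential with $\delta\le h^\beta$ give at most $C(\log m/m)^{\alpha/d}$, which is polynomially smaller.

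**Theorem 3.3** (Inclusions in the Potential). *Let $f\in L^\infty(\Omega)$ be known, with $f\ge f_*>0$. Let $u_D$ instead solve*

$$
-\Delta u+(V+\rho\chi_D)u=f\quad\text{in }\Omega,\qquad\partial_nu=0\quad\text{on }\partial\Omega.
$$

*Then the Hausdorff estimate of Theorem 2.1 and both parts of Theorem 3.2 remain true, with constants that also depend on $f$.*

## 4. Proofs of Lemmas and Theorems

### 4.1. Proof of the sampling inequality

Rescaling a ball of radius at most $\ell_0$ to $B_1$ gives a potential with $0\le V\le1$. In the next three lemmas, a *solution* is a weak solution of $\Delta w=Vw$ in $B_1$ for such a potential. Solutions belong to $C^1\cap H^2_{\rm loc}$, and their squares are subharmonic.

The first lemma is the frequency monotonicity of Garofalo and Lin [13]. We include the short proof for this case.

**Lemma 4.1.** *For a solution $w\not\equiv0$, put*

$$
H(r)=\operatorname{avg}_{\partial B_r}w^2,\qquad \mathcal N(r)=\frac{r\int_{B_r}(|\nabla w|^2+Vw^2)}{\int_{\partial B_r}w^2}.
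$$

*Then $(\log H)'=2\mathcal N/r$, and $1+\mathcal N(r)\le e\,(1+\mathcal N(r'))$ for $r<r'<1$.*

*Proof.* The maximum principle and unique continuation give $H>0$. Let $S=\int_{\partial B_r}w^2$ and $I=\int_{B_r}(|\nabla w|^2+Vw^2)=\int_{\partial B_r}w\,\partial_rw$. Then $S'=(d-1)S/r+2I$, which proves the first claim.

Rellich's identity gives

$$
I'=\frac{d-2}{r}I+2\int_{\partial B_r}(\partial_rw)^2+E,
$$

$$
E=\int_{\partial B_r}Vw^2-\frac1r\int_{B_r}\big((d-2)Vw^2+2Vw\,x\cdot\nabla w\big).
$$

Since $H$ is nondecreasing, $\int_{B_r}w^2\le rS/d$. Hence $E\ge-(1+2\sqrt{\mathcal N})S$. Using $I^2\le S\int_{\partial B_r}(\partial_rw)^2$, we obtain $\mathcal N'\ge rE/S\ge-2r(1+\mathcal N)$. Thus $e^{r^2}(1+\mathcal N)$ is nondecreasing. ∎

The next lemma is a local approximation result of the kind used in [2]. The exponent $d-1$ is essential for us.

**Lemma 4.2.** *For each $N\ge1$ there is a space $\mathcal E\subset L^2(B_1)$ of solutions, with $\dim\mathcal E\le CN^{d-1}$, that has the following property. For every solution $w\in L^2(B_1)$, its orthogonal projection $P$ onto $\mathcal E$ satisfies*

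$$
\sup_{B_{1/4}}|w-P|\le Ce^{-N}\|w\|_{L^2(B_1)}.
$$

*Proof.* Let $\mathcal S\subset L^2(B_1)$ be the closed subspace of solutions. Let $\mathcal S_0$ consist of those whose trace on $\partial B_{1/2}$ is orthogonal to all spherical harmonics of degree less than $n=\lceil7N\rceil$. This subspace is closed and has codimension at most $Cn^{d-1}$ in $\mathcal S$. Take $\mathcal E=\mathcal S\ominus\mathcal S_0$.

Then $v=w-P$ lies in $\mathcal S_0$, and we may assume $v\not\equiv0$. Harmonic extension minimizes the Dirichlet energy, so the frequency of $v$ satisfies $\mathcal N(1/2)\ge n$. By Lemma 4.1, $\mathcal N\ge n/e-1$ on $[1/2,1)$. Therefore

$$
H(1/2)\le(2/3)^{2(n/e-1)}H(3/4)\le Ce^{-2N}\|w\|^2_{L^2(B_1)}.
$$

The subharmonicity of $v^2$ finishes the proof. ∎

**Lemma 4.3.** *If a solution satisfies $|w|\le1$ in $B_1$ and $|w|\le e^{-N}$ in $B_{1/16}$, with $N\ge1$, then*

$$
|w(x)|\le\frac{C}{N(1-|x|)},\qquad x\in B_1.
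$$

*Proof.* We may assume that $N$ is large and $w\not\equiv0$.

**Step 1.** Harmonic functions. Suppose that $v$ is harmonic, with $|v|\le1$ in $B_1$ and $|v|\le e^{-L}$ in $B_{1/2}$, where $L\ge1$. We claim that

$$
|v(x)|\le\frac{C}{L(1-|x|)}. \tag{4.1}
$$

Only $r=|x|>1/2$ needs proof. On the unit sphere, $F(\omega)=v(r\omega)$ has Lipschitz constant at most $C/(1-r)$. As in [20], use the Jackson kernel

$$
q(\cos\theta)=c_n\Big(\frac{\sin(n\theta/2)}{\sin(\theta/2)}\Big)^{2d},
$$

normalized to have integral one on the sphere. It is a polynomial of degree less than $dn$, and $0\le q\le Cn^{d-1}\min\{1,(n\theta)^{-2d}\}$. Hence

$$
\Big|F(\omega)-\int F(\xi)q(\omega\cdot\xi)\,d\xi\Big|\le\frac{C}{n(1-r)}.
$$

The integral involves only the spherical harmonics of $F$ of degree less than $dn$. Each of these is at most $2^{dn}$ times the corresponding component of $v$ at radius $1/2$. The integral is therefore bounded by $Cn^d2^{dn}e^{-L}$. Taking $n=\lceil L/(2d)\rceil$ proves (4.1).

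**Step 2.** A bound with a logarithmic loss. Let $0<y\le1/2$ and $\nu=\mathcal N(1-y)$. Applying Lemma 4.1 on $[1/16,1-y]$ and on $[1-y,1)$ gives

$$
H(1-y)\le\min\big\{e^{C(1+\nu)-2N},\ 4e^{-2y\nu/e}\big\}\le Ce^{-cNy}.
$$

For the last inequality, use the first bound if $\nu\le cN$ and the second otherwise. Subharmonicity then gives $w^2\le Cy^{-d}e^{-cNy}$ in $B_{1-2y}$. With $y_1=C_1\log N/N$ and $C_1$ large, we obtain

$$
|w|\le1/N\quad\text{in }B_{1-y_1}.
$$

**Step 3.** Removing the loss. Let $1-y_1\le|x|<1$. Let $B'\subset B_1$ be the ball of radius $2y_1$ tangent to $\partial B_1$ at $x/|x|$. Its concentric half-ball lies in $B_{1-y_1}$.

In $B'$ write $w=v+w'$, where $\Delta w'=Vw$ and $w'=0$ on $\partial B'$. Then $|w'|\le y_1^2\le1/N$. So $v$ is harmonic, bounded by $2$ in $B'$, and bounded by $2/N$ in the half-ball. Applying (4.1) in $B'$ with $L=\log N$ gives

$$
|v(x)|\le\frac{Cy_1}{(1-|x|)\log N}\le\frac{C}{N(1-|x|)}.
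$$

Adding the bound on $w'$ completes the proof. ∎

*Proof of Theorem 3.1.* We combine a small-ball argument in the style of [16] with the theorem of Logunov and Malinnikova (Lemma A.2).

Fix $N$ and write $\ell=\ell_N$. Choose a grid that comes within $\ell/16$ of every point. Consider the at most $C\ell^{-d}\le Cm$ grid points $z$ with $B_{\ell/2}(z)\subset\Omega$. Let $\mathcal E_z$ be the space of Lemma 4.2 for $B_{\ell/2}(z)$.

Call $z$ *good* if each set $\{P>a\}\cap B_{\ell/8}(z)$ of relative measure at least $1/4$ contains a sensor, where $P\in\mathcal E_z$ and $a\in\mathbb R$. These sets have VC dimension at most $\dim\mathcal E_z+1\le CN^{d-1}$.

The number of sensors in $B_{\ell/8}(z)$ is binomial with mean at least $cC_0^d(N^{d-1}+\log m)$. Given that number, the sensors in this ball are independent and uniform. By Chernoff's bound and Lemma A.3, $z$ fails to be good with probability at most $Cm^{-cC_0^d}$. There are at most $m$ values of $N$. For large $C_0$, all grid points are therefore good for all $N$ with probability at least $1-m^{-2}$.

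Now let $B=B_\ell(x_0)$ and $w$ be as in the theorem, and choose a grid point with $|z-x_0|\le\ell/16$. Lemma 4.2 gives $P\in\mathcal E_z$ with

$$
\sup_{B_{\ell/8}(z)}|w-P|\le Ce^{-N}M,\qquad\sup_{B_{\ell/4}(z)}|P|\le CM.
$$

At the sensors in $B_{\ell/8}(z)$ we have $|P|\le a:=Ce^{-t}M$. Since $z$ is good, $|P|\le a$ on at least half of that ball. Lemma A.2 yields $|P|\le Ce^{-\gamma t}M$ on the whole ball, which contains $B_{\ell/16}(x_0)$.

If $t$ exceeds a constant, it follows that $|w|\le e^{-\gamma t/2}M$ on $B_{\ell/16}(x_0)$, and Lemma 4.3 gives (3.1). For bounded $t$, (3.1) follows from $|w|\le M$. ∎

### 4.2. Proof of the stability estimates

Decreasing $r_0$ enlarges $\mathcal D$. We may thus assume that the graphs in Definition 1.1 have slope at most $1/2$. We may also assume that every $D\in\mathcal D$ has interior and exterior tangent balls of radius $r_0/2$.

Fix distinct $D,D'\in\mathcal D$ and set

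$$
s(x)=\operatorname{dist}(x,\partial D),\qquad\varepsilon=\sup_{D\triangle D'}s,\qquad\eta=\varepsilon^{1/\alpha},
$$

$$
w=u_D-u_{D'},\qquad\mu=\rho(\chi_D-\chi_{D'}).
$$

Then $-\Delta w+Vw=\mu$ and $\partial_nw=0$. Also $\partial D'\subset\{s\le\varepsilon\}$, because each point of $\partial D'\setminus\partial D$ is a limit of points of $D\triangle D'$.

The local graph description gives

$$
|\{s\le t\}\cap B_r(x)|\le Ctr^{d-1},\qquad |\mu|(B_r(x))\le C\min\{r^d,\varepsilon r^{d-1}\}. \tag{4.2}
$$

For any bounded $\mu$ supported at distance at least $r_0$ from $\partial\Omega$, Lemma A.1 applied to $w-\Gamma*\mu$ gives

$$
\|w-\Gamma*\mu\|_{C^1(\bar\Omega)}\le C\big(\|\Gamma*\mu\|_{L^\infty(\Omega)}+\|\mu\|_{L^1}\big). \tag{4.3}
$$

In the present case (4.2) bounds the right-hand side by $C\varepsilon$. In particular, $|w|\le C\varepsilon$.

Let $\varphi\ge0$ be a smooth radial function supported in $B_1$, positive on $\overline{B_{1/2}}$, with integral one. Put $\varphi_t=t^{-d}\varphi(\cdot/t)$.

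**Lemma 4.4.** *If $\varepsilon$ is small enough, there are a point $\sigma\in\partial D$ and a constant $c_0\in(0,1)$ such that*

$$
\Big|\int\mu\,\varphi_{c_0\eta}(\cdot-\sigma)\Big|\ge c\,\varepsilon/\eta.
$$

*Proof.* Choose $x_0\in\overline{D\triangle D'}$ with $s(x_0)=\varepsilon$. Write $x_0=\sigma+\varepsilon\nu$, where $\sigma\in\partial D$ and $\nu$ is a unit normal at $\sigma$.

The open ball with center $\sigma+r_0\nu/2$ and radius $r_0/2-\varepsilon$ lies in $\{s>\varepsilon\}$, and $x_0$ is on its boundary. This ball meets neither $D\triangle D'$ nor $\partial D'$. Hence $x_0\in\partial D'$, and $\nu$ is normal to $\partial D'$ at $x_0$.

It follows that both boundaries are graphs, say of $\psi$ and $\tilde\psi$, in the coordinates at $\sigma$. Both inclusions lie below their graphs, because they agree on $\{s>\varepsilon\}$.

The difference $\phi=\tilde\psi-\psi$ satisfies $|\phi(0)|=\varepsilon$. On $\{|x'|<r_0/4\}$ it satisfies $|\phi|\le2\varepsilon$ and $\|\phi\|_{C^\alpha}\le C$. Interpolation gives $|\nabla\phi|\le C\varepsilon/\eta$ near the origin. So $\phi$ has one sign and $|\phi|\ge\varepsilon/2$ for $|x'|\le c_0\eta$.

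Therefore $\mu$ has one sign in $B_{c_0\eta}(\sigma)$. Since $\varepsilon\le\eta^2$, its mass in $B_{c_0\eta/2}(\sigma)$ is at least $c\varepsilon\eta^{d-1}$. This proves the lemma. ∎

The next lemma shows that $w$ and $\nabla w$ cannot concentrate in a layer much thinner than $\eta$.

**Lemma 4.5.** *Let $\varepsilon$ be small enough, and let $W$ be either $w/\eta$ or $\nabla w$. Put*

$$
A=\max_{s(z)\le r_0/8}\operatorname{avg}_{B_\eta(z)}|W|.
$$

*Then $A\ge c\varepsilon$, and $|W(x)|\le CA\log(2+\eta/s(x))$ for all $x\in\Omega\setminus\partial D$.*

*Proof.* Test the equation with the function in Lemma 4.4. Integrating by parts twice if $W=w/\eta$, and once if $W=\nabla w$, gives $c\varepsilon/\eta\le CA/\eta+C\varepsilon$. Thus $A\ge c\varepsilon$.

By Newton's theorem, the kernel $\Gamma-\Gamma*\varphi_\eta$ vanishes outside $B_\eta$, and its gradient is bounded by $C|x|^{1-d}$. Together with (4.3), this gives, for $s(x)\le r_0/8$,

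$$
|w-w*\varphi_\eta|(x)\le C\varepsilon\eta+C\int_0^\eta r^{1-d}|\mu|(B_r(x))\,dr\le C\varepsilon\eta,
$$

$$
|\nabla w-\nabla w*\varphi_\eta|(x)\le C\varepsilon+C\int_0^\eta r^{-d}|\mu|(B_r(x))\,dr\le C\varepsilon\log\big(2+\eta/s(x)\big).
$$

Here we used (4.2) and the fact that $|\mu|(B_r(x))=0$ for $r<s(x)-\varepsilon$. Since $|W*\varphi_\eta|\le CA$ at such points, the claim holds for $s(x)\le r_0/8$. When $W=w/\eta$, it holds there without the logarithm.

If $s(x)>r_0/8$, then (4.3) gives $|\nabla w(x)|\le C\varepsilon$. For $W=w/\eta$ we use instead that $|w|$ attains its maximum on $\operatorname{supp}\mu$, by the maximum principle. ∎

**Proposition 4.1.** *There are constants $N_0$ and $h_0>0$ with the following property. Suppose that the conclusion of Theorem 3.1 holds for both potentials $V$ and $0$, and that every ball of radius $h_0$ in $\Omega$ contains a sensor. If $\|w\|_{X,k}\le\tau$, then every integer $N\ge N_0$ with $\ell_N\le\ell_0$ satisfies*

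$$
\eta\le C\big(\ell_N/N+(e^N\tau)^{1/\beta}\big).
$$

*Proof.* Write $\ell=\ell_N$. We choose a small $\theta\in(0,1/2)$ first, then $N_0$ and a threshold $\varepsilon_0$, and finally $h_0$.

**Step 1.** Choice of $W$ when $\varepsilon\le\varepsilon_0$. We may assume $\tau\le e^{-N}\eta^\beta$ and $\ell\le N\eta$, since otherwise the claim holds.

- If $k=0$, or if $k=1$ and $e^{-N/2}\le\eta$, take $W=w/\eta$. Then $|W|\le e^{-N/2}\varepsilon$ at the sensors.
- Otherwise take $W=\nabla w$. Its components are at most $e^{-N}\varepsilon$ at the sensors. In this case $N<2\log(1/\eta)$, so $\ell\le2\eta\log(1/\eta)\le\eta^{1/2}\le e^{-N/4}$.

Let $A$ be as in Lemma 4.5, and let $z$ attain the maximum in its definition.

**Step 2.** Smallness away from the interface. Put $y=\theta\eta$, and take $\varepsilon_0$ so small that $\varepsilon\le y/4$. Let $x\in B_\eta(z)$ with $s(x)\ge y$. We choose a ball $B\subset\Omega\cap\{s\ge y/2\}$ of radius $\ell$ that contains $x$ and satisfies

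$$
\operatorname{dist}(x,\partial B)\ge\min\{y/2,\ell\}.
$$

If $s(x)\ge\ell+y/2$, center it at $x$. Otherwise center it on the normal line through $x$, on the same side of $\partial D$, at distance $\ell+y/2$ from $\partial D$. The tangent ball condition gives the required inclusion.

In $B$ we have $\Delta w=Vw$. Put $M=C_1A\log(1/\theta)$ with $C_1$ large. By Lemma 4.5, $|W|\le M/2$ in $B$, and $M$ exceeds a large multiple of $\varepsilon$.

If $W=w/\eta$, apply Theorem 3.1 to $W$ with $t=N/2$.

If $W=\nabla w$, the function $v=w+\Gamma*(Vw\chi_B)$ is harmonic in $B$, and

$$
|\nabla v-\nabla w|\le C\ell\varepsilon\le Ce^{-N/4}\varepsilon.
$$

So each $\partial_jv$ is bounded by $M$ in $B$ and by $e^{-N/4}M$ on $X\cap B$. Apply Theorem 3.1 to $\partial_jv$, with zero potential and $t=N/4$.

In both cases,

$$
|W(x)|\le CA\log(1/\theta)\Big(\frac{\ell}{N\theta\eta}+\frac1N\Big). \tag{4.4}
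$$

**Step 3.** Averaging. By Lemma 4.5 and (4.2), the layer $\{s<y\}$ contributes at most $CA\theta\log(1/\theta)$ to the mean of $|W|$ over $B_\eta(z)$. Combining this with (4.4) gives

$$
A\le CA\log(1/\theta)\Big(\theta+\frac1N+\frac{\ell}{N\theta\eta}\Big),
$$

where $C$ does not depend on $\theta$. Choose $\theta$ and then $N_0$ so that the first two terms contribute at most $A/2$. Since $A>0$, we conclude that $\eta\le C\ell/N$.

**Step 4.** The case $\varepsilon>\varepsilon_0$. Some $x\in D\triangle D'$ has $s(x)>\varepsilon_0$. Then $\mu$ has one sign in $B_{\varepsilon_0}(x)$. The tangent ball condition for $D'$ shows that its mass in $B_{\varepsilon_0/2}(x)$ is at least $c\varepsilon_0^d$.

Testing the equation with $\varphi_{\varepsilon_0}(\cdot-x)$ gives $\sup_{B_{\varepsilon_0}(x)}|w|\ge c$. Since $\|w\|_{C^1}\le C$, we obtain $\tau\ge c-Ch_0\ge c/2$ for small $h_0$. The claim follows because $\eta$ is bounded. ∎

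*Proof of Theorem 2.1.* For large $m$, the hypotheses of Proposition 4.1 hold with probability at least $1-2m^{-2}-Ce^{-cm}\ge1-1/m$.

Define $N_*$ with $\tau$ in place of $\delta$, and take $N=\max\{N_0,\lfloor c_1N_*\rfloor\}$. Choose $c_1\le1/2$ so small that $\ell_N\le\ell_0$ for all large $m$. Then $N\asymp N_*$, so

$$
\ell_N/N\le C\big((mN_*)^{-1/d}+h/N_*\big).
$$

If $\tau\ge h^\beta$, then $N$ is bounded and $e^N\tau\le C\tau$. If $\tau<h^\beta$, then $\tau\le Ch^\beta e^{-N_*}$, and

$$
(e^N\tau)^{1/\beta}\le Che^{-N_*/(2\beta)}\le Ch/N_*.
$$

Proposition 4.1 therefore gives $\varepsilon\le C\mathcal R_k(m,\tau)$. Exchanging $D$ and $D'$ bounds the Hausdorff distance. Finally, $\|f_D-f_{D'}\|_{L^2}^2\le C|D\triangle D'|\le C\varepsilon$. ∎

### 4.3. Proof of convergence rates

The lower bounds use two familiar ideas. High multipoles decay exponentially, as in Mandache's instability argument [19]. The Borsuk–Ulam theorem produces objects with identical data, as in [8].

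**Lemma 4.6.** *Let $\operatorname{dist}(z,\partial\Omega)\ge r_0$, $\ell\le\ell_0$ and $N\ge1$. There are at most $CN^{d-1}$ continuous linear functionals on $L^p(B_{\ell/4}(z))$ with the following property. If they annihilate $\mu$, the solution of $-\Delta w+Vw=\mu$, $\partial_nw=0$ satisfies*

$$
|w|+\ell|\nabla w|\le Ce^{-N}\ell^{2-d}\|\mu\|_{L^1}\quad\text{in }\Omega\setminus B_{3\ell}(z).
$$

*Proof.* All balls are centered at $z$. Let $v$ solve $\Delta v=Vv$ in $B_\ell$ with $v=w$ on $\partial B_\ell$. Let $\tilde w$ equal $v$ in $B_\ell$ and $w$ outside. The difference $w-\tilde w\in H^1_0(B_\ell)$ is orthogonal to $\tilde w$ in the energy inner product. Therefore

$$
\int_\Omega\big(|\nabla\tilde w|^2+V\tilde w^2\big)=\int\mu v.
$$

Impose $\int\mu P=0$ for all $P$ in the space of Lemma 4.2 for $B_\ell$. Impose also $\int_{B_{3\ell}}\tilde w=0$, which is one more linear condition on $\mu$. Poincaré's inequality and Lemma 4.2 give

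$$
\|\tilde w\|^2_{L^2(B_{3\ell})}\le C\ell^2\int\mu(v-P)\le C\ell^{2-d/2}e^{-N}\|\mu\|_{L^1}\|\tilde w\|_{L^2(B_{3\ell})}.
$$

The subharmonicity of $w^2$ in $B_{3\ell}\setminus\overline{B_\ell}$ gives the asserted bound for $|w|$ on $\partial B_{2\ell}$. The maximum principle extends it to $\Omega\setminus B_{2\ell}$. The gradient bound follows from the local interior and Neumann boundary estimates. ∎

*Proof of Theorem 3.2.* The upper bound follows from Theorem 2.1 and (1.3). For the lower bounds, we construct pairs of inclusions with $\|u_D-u_{D'}\|_{X,k}\le\delta$.

**Step 1.** A family of perturbations. Fix a small smooth domain $D_0$ whose boundary contains a flat disc in $\{x_d=0\}$ centered at the origin. Fix a ball $B^*$ such that the translates $D_0+z$, $z\in B^*$, stay a fixed distance inside $\Omega$. Take $\ell_0$ small compared with the disc.

Let $z\in B^*$, $\ell\le\ell_0$ and an integer $n\ge1$ be given, and put

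$$
\eta=c\,\ell\,n^{-1/(d-1)}.
$$

The flat disc of radius $\ell/8$ about $z$ contains $J=2n$ disjoint discs of radius $\eta$, with centers $x_j'$. Fix a smooth bump $0\le b\le1$ supported in the unit disc, with $b(0)=1$. For $\omega\in[-1,1]^J$, obtain $D_\omega$ from $D_0+z$ by raising the flat part of its boundary by

$$
\eta^\alpha\sum_{j=1}^J\omega_j\,b\big((x'-x_j')/\eta\big).
$$

These functions are uniformly bounded in $C^\alpha$. So every $D_\omega$ is admissible if $r_*$ is small and $K_*$ is large.

The map $\omega\mapsto\mu_\omega=\rho(\chi_{D_\omega}-\chi_{D_{-\omega}})$ is odd and continuous into $L^p(B_{\ell/4}(z))$. Moreover, $\|\mu_\omega\|_{L^1}\le C\eta^\alpha\ell^{d-1}$. By Lemma A.4, any $n$ continuous linear functionals annihilate some $\mu_\omega$ for which at least half of the coordinates of $\omega$ are $\pm1$. For this $\omega$,

$$
d_H(\partial D_\omega,\partial D_{-\omega})\ge c\eta^\alpha,\qquad|D_\omega\triangle D_{-\omega}|\ge c\eta^\alpha\ell^{d-1}. \tag{4.5}
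$$

Write $w=u_{D_\omega}-u_{D_{-\omega}}$. By Lemma A.1, the values and first derivatives of $w$ at a point are continuous linear functionals of $\mu_\omega$.

**Step 2.** The case $N_*=m^{1/(d-1)}$. Take $\ell=\ell_0$, and make $w$ and $\nabla w$ vanish at all sensors. This needs $n=(d+1)m$ functionals. Then (4.5) gives

$$
e_k(X,\delta)\ge c\,m^{-\alpha/(d-1)}=c\,(mN_*)^{-\alpha/d}.
$$

This also dominates $c(h/N_*)^\alpha$, since $h\le1$.

**Step 3.** The case $N_*<m^{1/(d-1)}$. Here $h^\beta\le\delta e^{N_*}$. Suppose that

$$
\ell\le\min\{\ell_0,N_*h\},\qquad z\in B^*,\qquad \#\big(X\cap B_{3\ell}(z)\big)\le CN_*^{d-1}. \tag{4.6}
$$

Make $w$ and $\nabla w$ vanish at the sensors in $B_{3\ell}(z)$. Also impose the conditions of Lemma 4.6 with $N=2N_*+C_2$. The total number of functionals is at most some $n\asymp N_*^{d-1}$. Thus $\eta\asymp\ell/N_*$, and we may arrange $\eta\le h$.

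For a large constant $C_2$, all remaining sensors satisfy

$$
|w|\le Ce^{-N}\ell\eta^\alpha\le e^{-N_*}h^{\alpha+1},\qquad|\nabla w|\le Ce^{-N}\eta^\alpha\le e^{-N_*}h^\alpha.
$$

Hence $\|w\|_{X,k}\le\delta$, and $e_k(X,\delta)\ge c(\ell/N_*)^\alpha$. We use this with two choices of $\ell$.

First let $\ell=c(N_*^{d-1}/m)^{1/d}$. For any sensor set, averaging over $z\in B^*$ gives a ball $B_{3\ell}(z)$ with at most $Cm\ell^d$ sensors. So (4.6) holds, and $e_k(X,\delta)\ge c(mN_*)^{-\alpha/d}$.

Next let $\ell=ch$, with random sensors. The ball $B^*$ contains at least $cm/\log m$ disjoint balls of radius $3\ell$. If the constant in $\ell$ is small, each is empty with probability at least $m^{-1/4}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some ball is empty with probability at least $1-Cm^{-3/4}\log m$. On this event, which does not depend on $\delta$, we obtain $e_k(X,\delta)\ge c(h/N_*)^\alpha$.

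**Step 4.** The noise term. Let $\delta>0$.

For $k=1$, take two concentric balls whose radii differ by $\varepsilon$, and let $S$ be the shell between them. Newton's theorem gives $|\nabla\Gamma*\chi_S|\le C\varepsilon$. Since $\rho$ is Lipschitz,

$$
|\nabla\Gamma*(\rho\chi_S)(x)|\le C\varepsilon+C\int_S|x-\xi|^{2-d}\,d\xi\le C\varepsilon.
$$

By (4.3), $\|w\|_{C^1}\le C\varepsilon$. Choosing $\varepsilon=c\delta$ gives $e_1(X,\delta)\ge c\delta$.

For $k=0$, use Step 1 with the single condition $\int\mu_\omega=0$, so that $\ell\asymp\eta$. Then

$$
|\mu_\omega|(B_r(x))\le C\eta^\alpha\min\{r,\eta\}^{d-1}.
$$

This implies $|\Gamma*\mu_\omega|\le C\eta^{\alpha+1}$. When $d=2$, the zero mean allows us to subtract a constant from the logarithmic kernel, so no logarithm appears. By (4.3), $|w|\le C\eta^{\alpha+1}$. Choosing $\eta=c\delta^{1/(\alpha+1)}$ gives $e_0(X,\delta)\ge c\delta^{\alpha/(\alpha+1)}$.

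Only the second choice in Step 3 used randomness. This proves both parts of the theorem. ∎

*Proof of Corollary 3.1.* In (a) we have $N_*\asymp1$. In (b) we have $N_*\asymp\log(1/\delta)\gtrsim\log m$, and in (c) we have $N_*\asymp m^{1/(d-1)}$. The second term of (1.4) dominates in (b) and (c). Theorem 3.2 now gives the statements about $e_k$.

The upper bound for the source follows from Theorem 2.1. For the lower bound we need pairs whose symmetric difference has volume of the stated order. Step 4 supplies one in (a) with $k=1$. Step 2 and (4.5) supply one in (c).

In (b), take $\ell=c(N_*^{d-1}/m)^{1/d}$. Choose $z\in B^*$ so that the slab $\{|x_d-z_d|<3\ell\}$ contains at most $Cm\ell$ sensors. Place about $\ell^{1-d}$ disjoint balls of radius $3\ell$ with centers on the flat disc. At least half of them contain at most $CN_*^{d-1}$ sensors.

Perform the construction of Step 3 in each of these balls, now with $N=C\log(1/\delta)\asymp N_*$. Each resulting potential vanishes, together with its gradient, at the sensors in its own ball. At the other sensors both are at most $c\delta/m$. There are at most $Cm$ balls, so the sum satisfies $\|w\|_{X,k}\le\delta$. By (4.5), the total volume is at least $c(mN_*)^{-\alpha/d}$. ∎

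*Proof of Theorem 3.3.* Put $V_D=V+\rho\chi_D$, and enlarge $V_1$ accordingly. The maximum principle and Lemma A.1 give $u_D\ge c$ and $\|u_D\|_{C^1}\le C$. The difference $w=u_D-u_{D'}$ satisfies

$$
-\Delta w+V_Dw=-\rho u_{D'}(\chi_D-\chi_{D'}). \tag{4.7}
$$

Section 4.2 uses only that the density multiplying $\chi_D-\chi_{D'}$ has one sign and is bounded above and below in absolute value. Its constants depend on the potential only through $V_0$ and $V_1$.

Each ball on which Theorem 3.1 is used avoids $\partial D$, so there $V_D$ equals either $V$ or $V+\rho$. It therefore suffices to require the event of Theorem 3.1 for the three fixed potentials $0$, $V$ and $V+\rho$. This proves the upper bound.

For the lower bound, let $D_z=D_0+z$. The difference $u_{D_\omega}-u_{D_{-\omega}}$ solves the equation with the fixed potential $V_{D_z}$ and the source

$$
\mu_\omega=\rho(\chi_{D_{-\omega}}-\chi_{D_z})u_{D_{-\omega}}-\rho(\chi_{D_\omega}-\chi_{D_z})u_{D_\omega}.
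$$

This is again odd and continuous in $\omega$. It is uniformly bounded and supported in $\{|x'-z'|\le\ell/8,\ |x_d-z_d|\le\eta^\alpha\}$. So Steps 1–3, and Step 4 for $k=0$, apply unchanged. Step 4 for $k=1$ applies to (4.7), because $\rho u_{D'}$ is uniformly Lipschitz. ∎

## 5. Conclusions and Discussions

We have determined the optimal error for recovering a $C^\alpha$ inclusion from random interior sensors, for all large $m$ and every noise level in $[0,1]$. Once the noise ceases to dominate, additional precision improves the resolution beyond the sensor spacing. The improvement stops only when the number of resolved boundary parameters is comparable to the number of sensors.

The results assume known densities and $\alpha\ge2$. The lower bounds concern fixed sensors and the worst case over inclusions and bounded noise, so they do not cover adaptive placement or averaging over stochastic noise. We have not analyzed the cost of finding an inclusion that fits the data, nor the size of the networks in Remark 2.1.

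## Appendix A. Supplementary Definitions and Lemmas

**Lemma A.1** (Elliptic Estimates, cf. [15, Chapter 2]). *Let $p>d$ and $0<V_0\le V\le V_1$. The Neumann problem is uniquely solvable in $W^{2,p}(\Omega)$, and*

$$
\|w\|_{C^1(\bar\Omega)}\le C\big(\|-\Delta w+Vw\|_{L^p(\Omega)}+\|\partial_nw\|_{W^{1-1/p,p}(\partial\Omega)}\big),
$$

*where $C$ depends only on $\Omega,p,V_0$ and $V_1$.*

**Lemma A.2** (Logunov and Malinnikova [23]). *Let $0\le V\le1$ and $\Delta w=Vw$ in $B_1$. Let $F\subset B_{1/4}$ be measurable with $|F|\ge|B_{1/4}|/2$. There are $C>0$ and $\gamma\in(0,1)$, depending only on $d$, such that*

$$
\sup_{B_{1/4}}|w|\le C\Big(\sup_F|w|\Big)^\gamma\Big(\sup_{B_{1/2}}|w|\Big)^{1-\gamma}.
$$

*Proof.* In [23] this is proved for solutions of $\operatorname{div}(A\nabla v)=0$ with symmetric, uniformly elliptic, Lipschitz $A$. The constants depend on $A$ only through its ellipticity and Lipschitz bounds. To reduce to that case, solve $\Delta\phi=V\phi$ in $B_1$ with $\phi=1$ on $\partial B_1$. Then $3/4\le\phi\le1$, and $|\nabla\phi|\le C$ in $B_{1/2}$. The function $v=w/\phi$ satisfies $\operatorname{div}(\phi^2\nabla v)=0$. ∎

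**Lemma A.3** (The ε-Net Theorem, cf. [4]). *Let $\mathcal E$ be a finite-dimensional space of continuous functions. The sets $\{P>a\}$, with $P\in\mathcal E$ and $a\in\mathbb R$, have VC dimension at most $v=\dim\mathcal E+1$. If $n\ge Cv$ points are drawn independently from a probability measure, then with probability at least $1-2e^{-cn}$ they meet every such set of measure at least $1/4$. The constants are absolute.*

**Lemma A.4** (Borsuk–Ulam on a Cube). *A continuous odd map $[-1,1]^{2n}\to\mathbb R^n$ vanishes at a point with at least $n$ coordinates in $\{-1,1\}$.*

*Proof.* The $n$-skeleton of the cube is $(n-1)$-connected, and the antipodal map acts freely on it. It therefore receives a continuous odd map from $S^n$ [5, Section 5.3]. Apply the Borsuk–Ulam theorem to the composition. Every point of this skeleton has at least $n$ coordinates in $\{-1,1\}$. ∎
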